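# Fisher Information and the Price of Loss-Dependent Delay in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In an $n$-dimensional stochastic linear bandit, delays of mean at most $\bar d$ add about $\bar d$ to the regret if they are independent of the loss, and up to about $\sqrt n\,\bar d$ otherwise. We show that the extra factor is governed by the standardized Fisher information $J$ of the feedback. Up to logarithmic factors, the worst-case delay penalty is $\bar d\min\{J,\sqrt n\}$. Specifically, (1) if the noise is Gaussian and the delay depends on the loss in an arbitrary unknown way, but not otherwise on the arm, the penalty is only $O(\bar d\log\log n)$; (2) every intermediate penalty $J\bar d$ occurs, up to $\sqrt n\,\bar d$, even with i.i.d. noise and a delay that is a deterministic function of the loss; (3) one algorithm attains the optimal penalty without knowing $J$, $\bar d$ or any distribution. The same quantity determines how much feedback can be lost forever: $\sqrt T$ regret is guaranteed up to a lost fraction of about $1/J$, and can be impossible beyond it.

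## 1 Introduction

The time it takes to learn an outcome often depends on the outcome. A large claim takes longer to settle than a small one, and a slow packet is acknowledged late. The early reports are then a biased sample, and a learner must decide how long to wait before trusting them.

In multi-armed bandits (MAB), this bias is inexpensive. Joulani et al. [8] showed that stochastic delay enters the regret additively. Lancewicki et al. [11] extended this to delays that depend on the loss, by filling in missing observations with their extreme values.

Linear bandits behave differently. Improving on Howson et al. [7], Schlisselberg, Zhang and Mansour [18] proved that loss-independent delays cost $O(\bar d)$, where $\bar d$ is the largest mean delay of an arm. For loss-dependent delays they proved a penalty of $\sqrt n\,\bar d$, with a lower bound that matches up to logarithms.

Their classification separates arm-dependent from arm-independent delays only in the loss-independent case. In their loss-dependent lower bound, both the noise law and the rule that turns a loss into a delay are tailored to each arm. In the examples above, however, one reporting mechanism serves all arms. This leads to our question:

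> *What does loss-dependent delay cost when it depends on nothing but the loss?*

The answer depends on the shape of the noise. Let $J$ be one plus the product of the squared noise scale and the Fisher information about the mean. Gaussian noise of any variance has $J\le 2$. Section 2 defines $J$ for every loss-dependent instance, so our upper bounds cover arm-dependent delays as well.

- **Upper bound.** It suffices to wait for the delay quantile of level about $1-1/J$, whatever the dimension, the horizon and the gaps. For $J=O(1)$ this gives regret $\tilde O(n\sqrt T)+O(\bar d\log\log n)$ (Theorem 3.4).
- **Lower bound.** A penalty of $\tilde\Omega(\bar d\min\{J,\sqrt n\})$ is unavoidable, even when all arms share one noise law and one deterministic delay rule. The quantile level is also sharp (Theorem 3.5).
- **Unknown parameters.** Given only the $K$ actions and the horizon, one algorithm has regret $\tilde O\big(\sqrt{nT\log K}+n^3+\bar d\min\{J,\sqrt n\}\big)$ (Theorem 4.1).

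Thus dependence on the loss does not by itself cause the factor $\sqrt n$. That factor requires the information about the mean to sit in rare outcomes, which can be withheld for a long time at little cost in expected delay.

**Table 1.** Penalty for loss-dependent delay, up to logarithmic factors. The prior bound is stated for bounded losses.

| Delay given the loss | Noise | Prior [18] | This work |
|---|---|---|---|
| Arm-independent | i.i.d., $J=O(1)$ | $\sqrt n\,\bar d$ (upper) | $\bar d$ (upper) |
| Arm-independent | i.i.d., worst case | $\sqrt n\,\bar d$ (upper) | $\sqrt n\,\bar d$ (lower) |
| Arbitrary | arbitrary, given $J$ | $\sqrt n\,\bar d$ (upper) | $\min\{J,\sqrt n\}\,\bar d$ (upper and lower) |

### 1.1 Additional Related Work

**Delayed and Missing Outcomes.** The MAB bounds of [11] and of Han [5] use delay quantiles whose level tends to one as the gaps shrink. Linear bandits have been studied under two particular dependence structures, delayed conversions [19] and delay proportional to the payoff [21]. Mahrooghi et al. [17] treat MAB with outcomes missing not at random. Offline, it is known that regression parameters can be identified under unknown selection on the response [10, 14]. We use no likelihood, and we need accuracy on every arm after very few rounds of feedback.

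**Misspecified Linear Bandits.** Selection bias is a form of misspecification, and a uniform error is in general amplified by $\sqrt n$ [3, 12]. Liu et al. [15] allow an error of $\gamma$ times the gap, provided $\gamma=O(1/\sqrt n)$. Our bias is Lipschitz in the mean, and we use this stronger property to allow a constant $\gamma$. The resulting model has a single index with an unknown link. Kang et al. [9] study such bandits with randomly drawn arms and no delay.

**Spanners.** Lemma 3.2 is a partially regularized volumetric spanner [6], proved by the determinant exchange argument of [1, 4, 16]. Spanners were used for delayed feedback in [21]. Grouping observations by their response recalls sliced inverse regression [13].

## 2 Preliminaries

**Learning model.** The learner knows a set $\mathcal A\subset\mathbb R^n$ of $K$ arms and a horizon $T$, with $n\ge2$ and $T\ge3$. Arm $a$ has mean loss $\mu(a)=\langle a,\theta^\star\rangle\in[-1,1]$.

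Pulling $a_t$ in round $t$ produces a fresh pair $(\ell_t,d_t)\sim P_{a_t}$, with $d_t\in\{0,1,\dots\}\cup\{\infty\}$. The learner sees $(t,\ell_t)$ at the end of round $t+d_t$. The noise $\eta=\ell-\mu(a)$ is centered and $\sigma$-sub-Gaussian, with $0<\sigma\le1$. This includes losses in $[-1,1]$, the setting of [18].

For an optimal arm $a^\star$, the gap of $a$ is $\mu(a)-\mu(a^\star)$. The regret $\mathcal R_T$ is the expected sum of the gaps of the arms pulled.

**Delay model.** The joint laws $P_a$ are unknown. We call the delay *arm-independent* if the conditional law of $d$ given $\ell$ is the same for all arms.

**Fisher information.** Let $H(P,P')=\|\sqrt p-\sqrt{p'}\|_{L^2}\le\sqrt2$ be the Hellinger distance. Let $I\in[0,\infty]$ be the least constant such that
$$H(P_a,P_b)\le\tfrac12\sqrt I\,|\mu(a)-\mu(b)|\quad\text{for all }a,b\in\mathcal A,$$
with $I=\infty$ if there is none. We define
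$$J=1+\sigma^2I.$$

For arm-independent delays, $H(P_a,P_b)$ equals the distance between the two loss laws. Hence $J$ does not depend on the delay mechanism.

Suppose in addition that all arms share a noise density $f$, with $\sqrt f$ absolutely continuous. Then $\|\sqrt{f(\cdot-x)}-\sqrt f\|_{L^2}\le|x|\,\|(\sqrt f)'\|_{L^2}$, so $I$ is at most the classical Fisher information $4\int((\sqrt f)')^2$. Under any arm-independent delay:

- Gaussian noise has $J\le2$.
- The noise density $2\cos^2(\pi x)$ on $[-\frac12,\frac12]$ has $J\le1+\pi^2$.
- Bernoulli losses with means in $[\frac14,\frac34]$ have $J\le7/3$, by differentiating $\mu\mapsto(\sqrt\mu,\sqrt{1-\mu})$.

**Additional Notation.** We set $\bar d=\max\{1,\max_a\mathbb E_a[d]\}$. For an integer *window* $\tau\ge0$, a pull is *on time* if $d\le\tau$. Define
$$q(\tau)=\max_aP_a(d>\tau),\qquad \rho(\tau)=4q(\tau)\log\frac e{q(\tau)},\qquad \mathcal Q(p)=\min\{\tau:q(\tau)\le1-p\},$$
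with $\rho=0$ when $q=0$. If $|\eta|\le\sigma$ almost surely, every statement below also holds with $\rho=2q$.

Vector norms are Euclidean. The notation $\tilde O$ hides powers of $\log(nT)$, and $\log\log n$ stands for $\max\{1,\log\log n\}$.

## 3 Loss-Dependent Delays with Bounded Information

### 3.1 Upper Bound

Our algorithm fixes a window $\tau$ and discards all late feedback. It therefore measures the on-time mean $\nu(a)=\mathbb E_a[\ell\mid d\le\tau]$, which has bias $h(a)=\nu(a)-\mu(a)$. This bias does not shrink with more samples, but it varies slowly with the mean.

**Lemma 3.1.** *Write $\rho=\rho(\tau)$. If $\rho\le1$, then $|h(a)|\le\rho$ for all $a$. If $J\rho\le\frac12$, then for all $a,b$,*
$$|h(a)-h(b)|\le9\sqrt{J\rho}\;|\mu(a)-\mu(b)|.$$

The proof is in Appendix B.1. By Markov's inequality, a window of about $J\bar d$ makes the Lipschitz constant a small absolute constant $\gamma$.

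This is not enough for ordinary phased elimination. If the active arms have gaps at most $\epsilon$, the bias varies by $\gamma\epsilon$, and the least-squares error bound is $\gamma\epsilon\sqrt n$. Forcing $\gamma\approx1/\sqrt n$ would take a window of $nJ\bar d$.

Instead, we use the fact that arms with nearly equal observed averages have nearly equal bias. We sort the sampled arms into about $\sqrt n$ bins by their averages, and treat the bias of each bin as a new unknown. The variation inside a bin is small enough to survive amplification by $\sqrt n$. One batch thus replaces $n$ unknowns by about $\sqrt n$, and after $O(\log\log n)$ batches none remain.

To track this process, define a *sketch of dimension $k$* on $B\subseteq\mathcal A$ to be a triple of known maps $\hat u:B\to\mathbb R$, $z:B\to\mathbb R^k$ and $w:B\to\mathbb R^s$, where $s$ is arbitrary and $\|w(a)\|\le1$. It has *radius $r$* for a function $u$ if some $\alpha\in\mathbb R^k$ and some $\beta$ with $\|\beta\|\le r$ satisfy
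$$u(a)=\hat u(a)+\langle z(a),\alpha\rangle+\langle w(a),\beta\rangle\quad\text{for all }a\in B.\tag{1}$$
In dimension zero this gives $|u-\hat u|\le r$.

The main obstacle is that the error left by one batch could be amplified by $\sqrt k$ in the next. The following design limits that amplification to a factor of two.

**Lemma 3.2.** *For every sketch of dimension $k\ge1$ there are arms $b_1,\dots,b_{4k}\in B$, possibly repeated, such that each $a\in B$ has coefficients $\lambda(a)\in\mathbb R^{4k}$ and $v(a)\in\mathbb R^s$ with*
$$z(a)=\sum_i\lambda_i(a)z(b_i),\qquad w(a)=\sum_i\lambda_i(a)w(b_i)+2v(a),\qquad\|\lambda(a)\|^2+\|v(a)\|^2\le1.$$

A *batch of size $N$* makes $N$ separate pulls for each index $i$, and then spends $\tau$ rounds waiting. It returns the average $y_i$ of the on-time losses for each $i$, with $y_i=0$ if there are none.

To *update with $k'$ bins*, split $[\min_iy_i,\max_iy_i]$ into $k'$ equal intervals. Let $\mathrm{bin}(i)$ be the index of an interval containing $y_i$. The new sketch is
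$$\hat u'(a)=\hat u(a)+\sum_i\lambda_i(a)\big(y_i-\hat u(b_i)\big),\qquad z'(a)_l=\sum_{i:\,\mathrm{bin}(i)=l}\lambda_i(a),\qquad w'(a)=\big(\lambda(a),v(a)\big).\tag{2}$$
If $k'=0$, there are no bins and $z'$ is empty.

The dimensions follow a fixed schedule. Let $\kappa_j=2^{2^j+4j}$, and let $R$ be the least $j\ge0$ with $\kappa_j\ge n+1$. Then $2^R=O(\log n)$. Put $k_j=\min\{\kappa_j,n+1\}$ for $0\le j\le R$, and $k_{-1}=0$. Below, $C$ is a sufficiently large absolute constant.

---

**Algorithm 1: Phased Elimination with Binning** (window $\tau$)

Set $\mathcal A_1=\mathcal A$. For phases $m=1,2,\dots$, with $\epsilon=\epsilon_m=2^{2-m}$:

1. Start from the sketch $\hat u=0$, $z(a)=(1,a)$, $w=0$ on $\mathcal A_m$.
2. For $j=R,R-1,\dots,0$:
   - Choose $b_1,\dots,b_{4k_j}$ by Lemma 3.2, and set $\delta_j=\epsilon/(2^{R+7}\sqrt{k_j})$.
   - Run a batch of size $\lceil C\log T/\delta_j^2\rceil$, playing any active arm while waiting.
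   - Update the sketch with $k_{j-1}$ bins.
3. Set $\mathcal A_{m+1}=\{a\in\mathcal A_m:\hat u(a)\le\min_{b\in\mathcal A_m}\hat u(b)+\epsilon/4\}$.

---

The central estimate is deterministic. From now on, $\gamma=2^{-11}$ and $c_0=2^{-29}$, so that $9\sqrt{c_0}\le\gamma$.

**Lemma 3.3.** *Let $u$ be an affine function whose values on $\mathcal A_m$ differ by at most $\epsilon$. Let $g$ satisfy $|g(a)|\le\gamma\epsilon$ and $|g(a)-g(b)|\le\gamma|u(a)-u(b)|$ on $\mathcal A_m$. Suppose that in every batch $j$ of the phase, $|y_i-u(b_i)-g(b_i)|\le\delta_j$ for all $i$. Then the final sketch has $|\hat u-u|\le\epsilon/8$ on $\mathcal A_m$.*

Lemmas 3.2 and 3.3 are proved in Appendix A. Taking $u=\mu+h(a^\star)$ and $g=h-h(a^\star)$ shows that every phase halves the bound on the active gaps. Summing over phases yields the following guarantee.

**Theorem 3.4.** *If $J\rho(\tau)\le c_0$, Algorithm 1 has*
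$$\mathcal R_T=O\Big(n\log n\sqrt{T\log T}+\tau\log\log n\Big).$$
*For an absolute constant $c>0$, the condition holds whenever*
$$\tau\ge\tau^\star:=\mathcal Q\Big(1-\frac c{J\log(2J)}\Big),$$
*and $\tau^\star=O(J\log(2J)\,\bar d)$. If $|\eta|\le\sigma$ almost surely, $\tau\ge\mathcal Q(1-c/J)$ suffices.*

The proof is in Appendix B.1. For Gaussian noise and any arm-independent delay, a window of order $\bar d$ gives the penalty $O(\bar d\log\log n)$. The quantile form also applies when some feedback never arrives, so that $\bar d=\infty$.

### 3.2 Lower Bound

We next show that the linear dependence on $J$ and the quantile level are both necessary.

**Theorem 3.5.** *Let $J_0\ge30$, $d_0\ge1$ and $n\ge200\log(nd_0)$, and put $\omega_0=\sqrt{2\log(nd_0)/n}$. For every algorithm the following hold.*

*(a) Let $\omega=\max\{3/J_0,\omega_0\}$ and $T\ge d_0/\omega$. Some instance with $J\le J_0$ and $\bar d\le d_0$ has*
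$$\mathcal R_T\ge\frac{d_0}{100\,\omega}=\Omega\Big(d_0\min\Big\{J_0,\sqrt{\frac n{\log(nd_0)}}\Big\}\Big).$$

*(b) For every $T$, some two-armed instance with $J\le J_0$ and $\mathcal Q(1-30/J_0)=0$ has $\mathcal R_T\ge3T/J_0$.*

*In (a) and (b), the losses lie in $[-1,1]$, all arms share one noise law with $|\eta|\le\sigma=\frac12$, and the delay is a deterministic function of the loss alone.*

*(c) For $T\ge d_0/\omega_0$, some instance with standard Gaussian noise, arm-dependent delay and $\bar d\le d_0$ has $\mathcal R_T\ge d_0/(100\,\omega_0)$.*

The proof is in Appendix B.2. As in [18], we hide one good arm among many nearly orthogonal ones. The new ingredient is a noise density that is flat except on two ramps of width $\omega$. Its Fisher information is of order $1/\omega$, and small shifts of it differ only near the ramps. Delaying the losses that land there by about $d_0/\omega$ makes all suboptimal arms look alike.

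The bound in (a) cannot be attributed to the statistical term. For $d_0=n^4$ and $T=\lceil d_0/\omega\rceil$, it is $\Omega(T)$, while $n\sqrt T\le T/n$. Parts (a) and (c) also show that neither arm-independence nor Gaussian noise removes the factor $\sqrt n$ on its own. By Theorem 3.4, the two together do.

## 4 Unknown Delay and Noise

Algorithm 1 needs a suitable window, and its statistical term does not improve for small $K$. Two changes address these points.

First, we restart the algorithm on epochs of doubling length, with a window almost as long as the epoch. While waiting, we play an arm that survived the previous epoch.

Second, we stop binning once $\epsilon<1/n$. From then on, either the window is long enough for a plain linear estimate, or the epoch is so short that gaps of order $1/n$ are affordable.

Formally, a *direct phase* replaces step 2 of Algorithm 1 by one batch of size $\lceil C\log(KT)/\epsilon^2\rceil$ on the arms of Lemma 3.2, followed by an update with zero bins. We call the original phases *binned*.

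---

**Algorithm 2: Growing Windows** (threshold $\epsilon^\circ\in\{0,1/n\}$)

Choose any arm $\hat a_0$. For epochs $i=1,2,\dots$, each of length $2^i$:

1. Restart Algorithm 1 with window $\tau_i=\lfloor2^{i-1}/(i(R+1))\rfloor$. Use a direct phase whenever $\epsilon_m<\epsilon^\circ$.
2. In all waiting rounds, play $\hat a_{i-1}$.
3. When the epoch ends, let $\hat a_i$ be any active arm.

---

**Theorem 4.1.** *With $\epsilon^\circ=1/n$ if $\log K\le n$ and $\epsilon^\circ=0$ otherwise, Algorithm 2 has*
$$\mathcal R_T=\tilde O\Big(\min\big\{n\sqrt T,\ \sqrt{nT\log K}+n^3\big\}+\bar d\min\{J,\sqrt n\}\Big).$$
*With $\epsilon^\circ=0$ and any $K$, it also has $\mathcal R_T=\tilde O(n\sqrt T+\tau^\star)$ whenever $J<\infty$.*

The proof is in Appendix C. The first bound allows $J=\infty$, where it recovers the penalty of [18] up to logarithmic factors.

## 5 Discussion

The penalties $\bar d$ and $\sqrt n\,\bar d$ are the two ends of a scale indexed by Fisher information. Gaussian noise with a common reporting mechanism lies at the lower end, however strongly that mechanism depends on the loss.

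Our characterization is worst-case over instances with a given $J$, and the lower bound, like that of [18], needs $n\gtrsim\log\bar d$. We have not optimized the constants or the running time. We do not know whether the factor $\log\log n$ in Theorem 3.4 is necessary. It is also open whether the term $n^3$ in Theorem 4.1 can be reduced to the $n^{3/2}$ of [18] while keeping the smaller delay penalty.

## A General Phased Elimination Lemmas

We begin with the two deterministic lemmas.

**Proof of Lemma 3.2.** Express $z$ in a basis of its span, which has dimension $p\le k$. Let $x_a=(z(a),w(a)/2)\in\mathbb R^{p+s}$, and let $\Pi$ be the projection onto the last $s$ coordinates. Choose $b_1,\dots,b_{4k}$ to maximize the determinant of
$$V=\Pi+\sum_ix_{b_i}x_{b_i}^\top.$$
The maximum is positive, since the $z(b_i)$ can be chosen to span $\mathbb R^p$. Write $l_a=x_a^\top V^{-1}x_a$.

The lower right block of $V$ is $\mathrm{Id}+G$, where $G=\frac14\sum_iw(b_i)w(b_i)^\top$ has trace at most $k$. By the Schur complement formula, the lower right block of $V^{-1}$ dominates $(\mathrm{Id}+G)^{-1}\succeq\mathrm{Id}-G$. Hence
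$$\sum_il_{b_i}=p+s-\operatorname{tr}(V^{-1}\Pi)\le p+\operatorname{tr}G\le2k,$$
and some $i$ has $l_{b_i}\le\frac12$.

Replacing this $b_i$ by any $a\in B$ multiplies the determinant by
$$(1-l_{b_i})(1+l_a)+(x_{b_i}^\top V^{-1}x_a)^2.$$
This factor is at most one, so $l_a\le1$.

Now put $\xi=V^{-1}x_a$ and $\lambda_i(a)=\langle x_{b_i},\xi\rangle$, and let $v(a)$ be the last $s$ coordinates of $\xi$. Then
$$x_a=V\xi=(0,v(a))+\sum_i\lambda_i(a)x_{b_i},$$
which gives both identities. Finally, $\|\lambda(a)\|^2+\|v(a)\|^2=\xi^\top V\xi=l_a\le1$. ∎

**Proof of Lemma 3.3.** Consider one update, from dimension $k$ to $k'$, with measurement accuracy $\delta$. We claim that a radius $r$ for $u$ becomes at most
$$r'=2r+4\sqrt k\,\Big(\delta+\frac{\gamma\epsilon}{\max\{k',1\}}\Big).\tag{3}$$

Suppose first that $k'\ge1$. All the $y_i$ lie in an interval of length $(1+\gamma)\epsilon+2\delta$. If $i$ and $i'$ share a bin, then
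$$(1-\gamma)|u(b_i)-u(b_{i'})|\le|y_i-y_{i'}|+2\delta\le\frac{(1+\gamma)\epsilon}{k'}+4\delta.$$
As $\gamma\le\frac15$, it follows that $|g(b_i)-g(b_{i'})|\le2\gamma\epsilon/k'+\delta$.

In each nonempty bin $l$, pick an index $i_l$ and set $\alpha'_l=-g(b_{i_l})$. For empty bins set $\alpha'_l=0$. The residuals $\zeta_i=u(b_i)-y_i-\alpha'_{\mathrm{bin}(i)}$ then satisfy $|\zeta_i|\le2\delta+2\gamma\epsilon/k'$. If $k'=0$, set $\zeta_i=u(b_i)-y_i$ instead, so that $|\zeta_i|\le\delta+\gamma\epsilon$.

By (1), Lemma 3.2 and (2),
$$\begin{aligned}u(a)&=\hat u(a)+\sum_i\lambda_i(a)\big(u(b_i)-\hat u(b_i)\big)+2\langle v(a),\beta\rangle\\&=\hat u'(a)+\langle z'(a),\alpha'\rangle+\langle w'(a),(\zeta,2\beta)\rangle.\end{aligned}$$
Here $\|w'(a)\|\le1$ and $\|(\zeta,2\beta)\|\le2\sqrt k\max_i|\zeta_i|+2r$. This proves (3).

The initial sketch has radius zero because $u$ is affine. Iterating (3), the final sketch has dimension zero and radius at most
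$$\sum_{j=0}^R2^{j+2}\sqrt{k_j}\,\delta_j+\gamma\epsilon\sum_{j=0}^R2^{j+2}\frac{\sqrt{k_j}}{\max\{k_{j-1},1\}}.$$
The first term is at most $2^{R+3}\epsilon/2^{R+7}=\epsilon/16$.

In the second term, the fraction is at most $\sqrt{\kappa_j}/\kappa_{j-1}=2^{4-2j}$ for $j\ge1$, and at most $\sqrt2\le2^4$ for $j=0$. So the second term is at most $128\gamma\epsilon=\epsilon/16$. ∎

Both algorithms are analyzed on the following event.

**Definition A.1.** Let $\mathcal E$ be the event that every completed batch whose window has $q(\tau)\le\frac12$ satisfies the following.

- In batch $j$ of a binned phase, $|y_i-\nu(b_i)|\le\delta_j/2$ for all $i$.
- In a direct phase, $|\sum_i\lambda_i(a)(y_i-\nu(b_i))|\le\epsilon/16$ for all active $a$.

**Lemma A.2.** *For $C$ large enough, $\Pr[\mathcal E]\ge1-1/T$.*

**Proof.** Condition on the history before a batch. This fixes its size $N$, its arms $b_1,\dots,b_M$ and the coefficients $\lambda(a)$. It also determines whether the batch will be completed, in which case $M\le T$.

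By Chernoff's bound, every index has at least $N/4$ on-time pulls, except with probability $Me^{-N/16}$. Now condition also on which pulls are on time. The on-time losses are independent, and those of index $i$ have mean $\nu(b_i)$.

Conditioning on an event of probability at least $\frac12$ at most doubles the tails of the noise. After centering, these losses are therefore $O(1)$-sub-Gaussian. Hence, for a fixed $\lambda$ with $\|\lambda\|\le1$ and an absolute constant $c'>0$,
$$\Pr\Big[\Big|\sum_i\lambda_i\big(y_i-\nu(b_i)\big)\Big|>x\Big]\le Me^{-N/16}+2e^{-c'Nx^2}.$$
Apply this to the $M$ coordinate vectors in a binned phase, and to the at most $K$ vectors $\lambda(a)$ in a direct phase. For large $C$, each batch fails with probability at most $T^{-2}$. There are at most $T$ batches. ∎

We call a pull a *design pull* if it is not made while waiting. Let $S(t)$ be the sum of $\epsilon_m$ over the first $t$ design pulls of a run, where $m$ is the phase of the pull.

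**Lemma A.3.** *If $\epsilon^\circ=0$ or $\log K\le n$, then $S(t)=O(n\log n\sqrt{t\log T})$. If $\epsilon^\circ=1/n$, then $S(t)=\tilde O(n^3+\sqrt{nt\log K})$.*

**Proof.** We have $\sum_jk_j^2=O(n^2)$ and $4^R=O(\log^2n)$. So a binned phase has at most $\Lambda/\epsilon_m^2$ design pulls, with $\Lambda=O(n^2\log^2n\log T)$. A direct phase has at most $\Lambda'/\epsilon_m^2$, with $\Lambda'=O(n\log(KT))$. If $\log K\le n$, we may take $\Lambda'\le\Lambda$.

For the first claim, any $x>0$ gives
$$S(t)\le xt+\sum_{m:\,\epsilon_m>x}\frac\Lambda{\epsilon_m}\le xt+\frac{2\Lambda}x.$$
Take $x=\sqrt{\Lambda/t}$. For the second claim, the binned phases contribute at most $2\Lambda n$. The direct phases contribute $O(\sqrt{\Lambda't})$ by the same calculation. ∎

## B Omitted Details in Section 3

### B.1 Omitted Details in Section 3.1

**Proof of Lemma 3.1.** Write $q=q(\tau)$ and $L=\mathbf 1\{d>\tau\}$, and put
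$$q_a=\mathbb E_aL,\qquad B_a=\mathbb E_a[\eta L],\qquad s=\max_a\mathbb E_a[\eta^2L].$$
Since $\mathbb E_a\eta=0$, we have $h(a)=-B_a/(1-q_a)$. By Cauchy–Schwarz, $|B_a|\le\sqrt{sq}$.

A centered $\sigma$-sub-Gaussian variable has $\mathbb E\exp(\eta^2/(4\sigma^2))\le\sqrt2$ [20, Theorem 2.6]. Jensen's inequality, conditional on $L=1$, gives $\mathbb E_a[\eta^2L]\le4\sigma^2q_a\log(e/q_a)$. As $x\log(e/x)$ increases on $[0,1]$, we obtain
$$q\le\rho/2,\qquad s\le\sigma^2\rho,\qquad2\sqrt{sq}\le\rho.\tag{4}$$
If $|\eta|\le\sigma$, then $s\le\sigma^2q$, and (4) also holds with $\rho=2q$.

If $\rho\le1$, then $q\le\frac12$ and $|h(a)|\le2\sqrt{sq}\le\rho$. This is the first claim.

Now let $\psi=J\rho\le\frac12$. By (4), $q\le\psi$ and $Is\le\psi$. Fix $a,b$, and write $\Delta=|\mu(a)-\mu(b)|$ and $H=H(P_a,P_b)\le\min\{\sqrt2,\sqrt I\Delta/2\}$. Factoring $p_a-p_b=(\sqrt{p_a}-\sqrt{p_b})(\sqrt{p_a}+\sqrt{p_b})$ and applying Cauchy–Schwarz gives the classical Hellinger form of the information inequality (see [2]):
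$$|\mathbb E_a\phi-\mathbb E_b\phi|\le H\big(\|\phi\|_{L^2(P_a)}+\|\phi\|_{L^2(P_b)}\big).\tag{5}$$

Take $\phi=(\ell-\mu(a))L$. Its two norms are at most $\sqrt s$ and $\sqrt s+\Delta\sqrt q$. Also, $\mathbb E_a\phi=B_a$ and $|\mathbb E_b\phi-B_b|\le\Delta q$. Therefore
$$|B_a-B_b|\le H(2\sqrt s+\Delta\sqrt q)+\Delta q\le\Delta\big(\sqrt{Is}+\sqrt{2q}+q\big)\le3.2\,\Delta\sqrt\psi.$$

Taking $\phi=L$ in (5) gives $|q_a-q_b|\le\Delta\sqrt{Iq}$. Hence $|B_b|\,|q_a-q_b|\le\Delta q\sqrt{Is}\le\Delta\sqrt\psi/2$. Combining the two estimates,
$$|h(a)-h(b)|\le2|B_a-B_b|+4|B_b|\,|q_a-q_b|\le9\Delta\sqrt\psi.\qquad∎$$

The next lemma bounds the active gaps for an arbitrary window. Define
$$F(\tau)=\rho(\tau)\min\big\{2J/c_0,\ 2^{R+8}\sqrt{n+1}\big\}.$$

**Lemma B.1.** *Assume $\mathcal E$, and consider a run with window $\tau$ and threshold $\epsilon^\circ\in\{0,1/n\}$. Every arm in $\mathcal A_m$ has gap at most $\max\{\epsilon_m,F(\tau)\}$. If $\epsilon^\circ=0$, $J<\infty$ and $J\rho(\tau)\le c_0$, the bound is $\epsilon_m$.*

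**Proof.** Call phase $m$ *sound* if $a^\star\in\mathcal A_m$ and all gaps in $\mathcal A_m$ are at most $\epsilon_m$. Phase 1 is sound, and the active sets are nested. So it suffices to show that a sound phase is followed by a sound phase, provided that $\epsilon=\epsilon_m>F(\tau)$ or the additional hypothesis holds.

We find a function $u$, equal to $\mu$ plus a constant, with $|\hat u-u|\le\epsilon/8$ on $\mathcal A_m$. In a direct phase,
$$\hat u(a)-u(a)=\sum_i\lambda_i(a)\big(y_i-u(b_i)\big),\qquad\sum_i|\lambda_i(a)|\le2\sqrt{n+1}.$$
On $\mathcal E$, it is then enough that $q(\tau)\le\frac12$ and
$$|\nu-u|\le\frac\epsilon{32\sqrt{n+1}}\quad\text{on }\mathcal A_m.\tag{6}$$
At least one of the following cases holds, and both imply $q(\tau)\le\frac12$.

*Case 1: $J<\infty$, and either $\epsilon>2J\rho/c_0$ or the additional hypothesis holds.* As $\epsilon\le2$, we have $J\rho\le c_0$. Take $u=\mu+h(a^\star)$ and $g=h-h(a^\star)$, so that $u+g=\nu$. In a binned phase, Lemma 3.1 and soundness give the hypotheses of Lemma 3.3. In a direct phase $\epsilon<1/n$, so $J\rho<c_0/(2n)$. Lemma 3.1 then gives $|g|\le\gamma\epsilon/\sqrt{2n}$, which implies (6).

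*Case 2: $\epsilon>2^{R+8}\sqrt{n+1}\,\rho$.* Take $u=\mu$ and $g=0$. Lemma 3.1 gives $|\nu-u|\le\rho$, which implies (6). Also $\rho\le\delta_j/2$ for every $j$, so Lemma 3.3 applies in a binned phase.

In both cases, $\hat u(a^\star)\le\hat u(b)+\epsilon/4$ for all active $b$, so $a^\star$ survives. Every survivor $a$ satisfies
$$u(a)\le\hat u(a)+\tfrac\epsilon8\le\hat u(a^\star)+\tfrac{3\epsilon}8\le u(a^\star)+\tfrac\epsilon2.$$
Thus phase $m+1$ is sound. ∎

**Proof of Theorem 3.4.** On $\mathcal E$, every arm played in phase $m$ has gap at most $\epsilon_m$, by Lemma B.1. The design pulls cost at most $S(T)$, which Lemma A.3 bounds. The waiting rounds cost at most $\sum_m(R+1)\tau\epsilon_m\le4(R+1)\tau$, and $R+1=O(\log\log n)$. The complement of $\mathcal E$ contributes at most $2$.

If $q(\tau)\le c/(J\log(2J))$, then $J\rho(\tau)=O(c\log(e/c))$, which is at most $c_0$ for small $c$. Markov's inequality gives $q(\tau)\le\bar d/(\tau+1)$, and hence the bound on $\tau^\star$. For bounded noise, use $\rho=2q$. ∎

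### B.2 Omitted Details in Section 3.2

**Proof of Theorem 3.5.** We first construct the noise. For $0<\omega\le\frac1{10}$, let
$$f(x)=\frac1Z\min\Big\{1,\frac{(1/2-|x|)_+}\omega\Big\}^2,\qquad Z=1-\frac{4\omega}3\ge\frac45.$$
This density is symmetric and supported on $[-\frac12,\frac12]$, so we may take $\sigma=\frac12$. Its Fisher information is $4\int((\sqrt f)')^2=8/(\omega Z)\le10/\omega$. Under any arm-independent delay, $J\le1+2.5/\omega\le3/\omega$.

Let
$$U=\big\{y:\ \big||y|-\tfrac12\big|\le2\omega\big\}.$$
Losses outside $U$ will be reported at once, and losses in $U$ will be delayed. We use two properties.

- **(P1)** Whatever the mean, $\Pr[\ell\in U]\le8\omega/Z\le10\omega$.
- **(P2)** All arms with $|\mu|\le\omega$ give the same law of immediate feedback. Indeed, $f(y-\mu)$ equals $1/Z$ for $|y|<\frac12-2\omega$, and it vanishes for $|y|>\frac12+2\omega$.

*Part (a).* The hypotheses give $n^{-1/2}\le\omega\le\frac1{10}$. Put
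$$\tau=\Big\lfloor\frac{d_0}{10\omega}\Big\rfloor\ge\frac{d_0}{20\omega},\qquad K=2\tau\le nd_0.$$
There are unit vectors $a_1,\dots,a_K\in\mathbb R^n$ with $|\langle a_i,a_j\rangle|\le\sqrt{8\log K/n}\le2\omega$ for $i\ne j$ [12, Lemma 3.1]. For example, random sign vectors divided by $\sqrt n$ have this property with positive probability, by Hoeffding's inequality.

Draw $i^\star$ uniformly and set $\theta^\star=-a_{i^\star}/2$. Arm $i^\star$ has mean $-\frac12$, and all other means lie in $[-\omega,\omega]$. Use the noise $f$ and the delay $d=\tau\mathbf 1\{\ell\in U\}$. Then $J\le3/\omega\le J_0$, and (P1) gives $\bar d\le d_0$.

No delayed loss arrives during the first $\tau$ rounds. Consider a reference run of these rounds in which every pull gives the feedback law of (P2). This run is independent of $i^\star$, so it pulls arm $i^\star$ with probability at most $\tau/K=\frac12$. By (P2), the true run can be coupled to agree with it until that arm is first pulled. Hence, on average over $i^\star$,
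$$\mathcal R_T\ge\tfrac12\,\tau\big(\tfrac12-\omega\big)\ge\frac\tau5\ge\frac{d_0}{100\,\omega}.$$

*Part (b).* Take $\omega=3/J_0$, the arms $\pm e_1$, and $\theta^\star=\pm\omega e_1$. Set $d=\infty$ if $\ell\in U$, and $d=0$ otherwise. By (P1), $q(0)\le30/J_0$. By (P2), the observations have the same law under both signs. The optimal arms differ and the gap is $2\omega$, so the two regrets sum to $2\omega T$.

*Part (c).* Use the arms, the parameter and the value of $\tau$ from part (a), with $\omega=\omega_0$. Let $\varphi$ be the standard Gaussian density. The optimal arm has no delay. An arm with mean $\mu\in[-\omega,\omega]$ reports its loss $\ell$ at once with probability $\varphi(|\ell|+\omega)/\varphi(\ell-\mu)\le1$, and otherwise after $\tau$ rounds.

The immediate reports have the sub-probability density $\varphi(|y|+\omega)$, which does not depend on $\mu$. The missing mass is $\int_{-\omega}^\omega\varphi\le\omega$. Thus $\bar d\le d_0$, and the coupling of part (a) applies. ∎

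## C Omitted Details in Section 4

**Proof of Theorem 4.1.** Assume $\mathcal E$. For $C\ge2$, phase $m$ needs at least $4^m$ design pulls. So at most $i$ phases begin in epoch $i$, and at most $i(R+1)\tau_i\le2^{i-1}$ of its rounds are spent waiting. A completed epoch therefore contains at least $2^{i-1}$ design pulls.

By Lemma B.1, the design pulls of epoch $i$ cost at most $S(2^i)+2^iF(\tau_i)$.

Since $\epsilon_m$ decreases, its value at the end of a completed epoch is at most $S(2^i)/2^{i-1}$. So $\hat a_i$ has gap at most $S(2^i)/2^{i-1}+F(\tau_i)$. This arm is played in at most $2^i$ waiting rounds of the next epoch. Adding the first epoch's waiting rounds and the complement of $\mathcal E$,
$$\mathcal R_T\le O(1)+\sum_{i\le\log_2(T+1)}\Big(3S(2^i)+2^{i+1}F(\tau_i)\Big).\tag{7}$$
Lemma A.3 bounds the terms involving $S$ by the claimed statistical term.

For the delay term, $q(\tau)\le\min\{1,\bar d/(\tau+1)\}$ and $\bar d\ge1$ give
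$$\rho(\tau)\le\frac{4\bar d\log(e(T+1))}{\tau+1}\quad\text{for }\tau\le T.$$
The definition of $\tau_i$ gives $2^i\le2i(R+1)(\tau_i+1)$. Together with $2^R=O(\log n)$, this shows that
$$2^iF(\tau_i)=\tilde O\big(\bar d\min\{J,\sqrt n\}\big).$$
Summing over the $O(\log T)$ epochs proves the first bound.

For the second bound, let $\epsilon^\circ=0$. By the last statement of Lemma B.1, and because all gaps are at most $2$, we may replace $F(\tau_i)$ in (7) by $2\cdot\mathbf 1\{\tau_i<\tau^\star\}$. Every epoch with $\tau_i<\tau^\star$ has $2^i\le2i(R+1)\tau^\star$. These epochs contribute $\tilde O(\tau^\star)$ in total. ∎
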